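# Undiscounted dynamic discrete choice: a short proof of the representation theorem

Claude

*Autonomous unpublished manuscript*

## 1 Set up

This section recalls the model of Rosaia (2019), whose representation theorem (Theorem 12 there) is proved in Section 2.1. The idea is to rewrite the payoffs, without changing any long-run average, so that every state offers the same expected surplus. Myopic choice is then optimal, and the theorem becomes a statement about static choice.

There is a finite set of states $X$. At state $x$ the agent picks an action $a$ from a nonempty subset $A(x)$ of a finite set $A$ and collects $u_{a,x}+\epsilon_a$. The shock $\epsilon\in\mathbb R^A$ is seen before choosing. The first assumption is the conditional independence of Rust (1987).

**Assumption 1.** *Given the state $x$, the shock has law $q(\cdot|x)$, whatever the past. Given $x$ and the action $a$, the next state has law $p_a(\cdot|x)$, whatever the shock and the past.*

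**Assumption 2.** *For every $x$: (i) $q(\cdot|x)$ has full support and a finite mean; (ii) $\epsilon_a-\epsilon_b$ has no atoms under $q(\cdot|x)$, for all distinct $a,b\in A(x)$.*

Rosaia lists only full support, but uses the other two conditions implicitly. Finite means make the expected payoffs finite. Part (ii) holds whenever $q$ has a density, and it is what allows ties to be ignored. Section 2.3 shows that uniqueness can fail without (ii), and proves the theorem in every case where it remains true.

**Assumption 3.** *Every nonempty $Y\subsetneq X$ has an exit: a state $y\in Y$ and an action $a\in A(y)$ with $p_a(X\setminus Y|y)>0$.*

### 1.1 Steady states

For a probability distribution $\mu$ on the pairs $(a,x)$ with $a\in A(x)$, write $\mu(x)=\sum_a\mu(a,x)$.

**Definition 4.** The set $\mathcal M$ of *steady state outcomes* consists of the distributions $\mu$ such that

$$\forall y\in X:\quad \mu(y)=\sum_{a,x}\mu(a,x)\,p_a(y|x). \tag{1}$$

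A system of choice probabilities $\sigma$ *generates* $\mu$ if $\mu(a,x)=\sigma(a|x)\mu(x)$ for all pairs. Every $\mu$ is generated by some $\sigma^\mu$, and the vector $\sigma^\mu(x)=\sigma^\mu(\cdot|x)$ is unique when $\mu(x)>0$. If $\sigma$ generates $\mu$, then (1) says that the marginal of $\mu$ is stationary for the matrix $P_\sigma(x,y)=\sum_a\sigma(a|x)p_a(y|x)$.

We use two textbook facts on finite Markov chains (Puterman 1994, Appendix A). The Cesàro averages of the powers of a stochastic matrix converge to a matrix whose rows are stationary distributions. An irreducible stochastic matrix has exactly one stationary distribution, which is strictly positive.

**Lemma 5.** *A strictly positive $\sigma$ generates exactly one element of $\mathcal M$, and this element is strictly positive.*

*Proof.* By Assumption 3, $P_\sigma$ is irreducible. $\square$

## 2 The undiscounted problem

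This section defines the agent's problem and reduces it to a maximization over $\mathcal M$. A stationary *policy* $\pi$ assigns to each $x$ a joint law $\pi(x)$ of a feasible action and a shock, with shock marginal $q(\cdot|x)$. Its action marginals form a system $\sigma^\pi$.

Starting from $x_0$, the expected frequencies of actions and states converge to an outcome $\mu^{\pi,x_0}\in\mathcal M$ generated by $\sigma^\pi$. The long-run average payoff is therefore

$$w_\pi(x_0)=\mu^{\pi,x_0}\cdot u+\sum_x\mu^{\pi,x_0}(x)\,\mathrm E_{\pi(x)}(\epsilon_a). \tag{2}$$

**Definition 6.** A policy is *optimal* if it maximizes $w_\pi(x_0)$ for every $x_0$. An outcome is *rationalized by $u$* if it equals $\mu^{\pi,x_0}$ for some optimal $\pi$ and some $x_0$.

The proofs below are unchanged if $\pi$ is only required to be optimal from that particular $x_0$.

### 2.1 Representation

The surplus function at $x$ and its conjugate are defined on $\mathbb R^{A(x)}$ by

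$$W_x(z)=\mathrm E_{q(\cdot|x)}\Big[\max_{a\in A(x)}(z_a+\epsilon_a)\Big],\qquad W_x^*(s)=\sup_z\,\{s\cdot z-W_x(z)\}.$$

The function $W_x$ is Lipschitz and satisfies $W_x(z)\ge z_a+\mathrm E_{q(\cdot|x)}(\epsilon_a)$ for each $a$. In particular, $W_x^*$ is finite at probability vectors.

The shocks at which a given action $a$ is the only maximizer form a nonempty open set, which has positive probability by full support. Lowering $z_a$ lowers the maximum on this set and raises it nowhere. Hence $W_x$ is strictly increasing in each coordinate.

The static problem is

$$\max_{\mu\in\mathcal M}F(\mu),\qquad F(\mu)=\mu\cdot u-\sum_x\mu(x)\,W_x^*(\sigma^\mu(x)). \tag{3}$$

For $\psi\in\mathbb R^X$, write $p_a(x)\psi=\sum_y p_a(y|x)\psi(y)$ and define new payoffs

$$u^\psi_{a,x}=u_{a,x}+p_a(x)\psi-\psi(x).$$

By (1),

$$\forall\mu\in\mathcal M:\quad \mu\cdot u^\psi=\mu\cdot u. \tag{4}$$

Thus replacing $u$ with $u^\psi$ changes neither (2) nor (3). We use this freedom to level the surplus across states. For a payoff vector $v$, write $v_x=(v_{a,x})_{a\in A(x)}$.

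**Lemma 7.** *There are $v=u^\psi$ and $w\in\mathbb R$ such that $W_x(v_x)=w$ for every $x$.*

*Proof.* Minimize $f(v)=\max_xW_x(v_x)$ over the affine space $\{u^\psi:\psi\in\mathbb R^X\}$. On the closed subset where $f(v)\le f(u)$, all coordinates of $v$ are bounded above, since $v_{a,x}+\mathrm E_{q(\cdot|x)}(\epsilon_a)\le f(v)$. They are then bounded below as well, because (4) fixes $\mu\cdot v$ for a strictly positive $\mu\in\mathcal M$, which exists by Lemma 5. So $f$ attains a minimum $w$.

Among the minimizers, take $v=u^\psi$ for which $Y=\{x:W_x(v_x)=w\}$ has the fewest elements. Suppose $Y\ne X$, and add $t>0$ to $\psi$ on $Y$. For $y\in Y$ this lowers $v_{a,y}$ by $t\,p_a(X\setminus Y|y)$. So the surplus rises at no state of $Y$, and it falls strictly at a state with an exit. For small $t$ the surplus outside $Y$ stays below $w$. We obtain a minimizer with fewer states at level $w$, a contradiction. $\square$

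**Theorem 8** (Rosaia 2019, Theorem 12)**.** *Problem (3) has exactly one solution $\mu(u)$. This outcome is rationalized by $u$, and no other outcome is. From every initial state, the optimal average payoff is $w(u)=\max_{\mathcal M}F$.*

*Proof.* Take $v$ and $w$ from Lemma 7. For any policy $\pi$ and any $z$ we have $\sigma^\pi(x)\cdot z+\mathrm E_{\pi(x)}(\epsilon_a)\le W_x(z)$, since the chosen action is no better than the best one. That is,

$$\mathrm E_{\pi(x)}(\epsilon_a)\le -W_x^*(\sigma^\pi(x)),\qquad\text{and so}\qquad w_\pi(x_0)\le F(\mu^{\pi,x_0}). \tag{5}$$

For any $\mu\in\mathcal M$, (4) gives

$$w-F(\mu)=\sum_x\mu(x)\Big[W_x(v_x)+W_x^*(\sigma^\mu(x))-\sigma^\mu(x)\cdot v_x\Big]\ \ge\ 0, \tag{6}$$

each bracket being nonnegative by the definition of $W_x^*$.

Let $\pi^*$ be a *myopic* policy, one that always picks an action maximizing $v_{a,x}+\epsilon_a$. Under the payoffs $v$ it earns $W_x(v_x)=w$ in expectation at every state, so $w_{\pi^*}(x_0)=w$ for all $x_0$. By (5) and (6), $\pi^*$ is optimal, $\max_{\mathcal M}F=w$, and every rationalized outcome attains this maximum. The choice probabilities $\sigma^*$ of $\pi^*$ are strictly positive by full support. They therefore generate a single $\mu^*\in\mathcal M$, which equals $\mu^{\pi^*,x_0}$ and so is rationalized.

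It remains to show that $F(\mu)=w$ forces $\mu=\mu^*$. If $F(\mu)=w$ and $\mu(x)>0$, the bracket in (6) vanishes, so $v_x$ maximizes $z\mapsto\sigma^\mu(x)\cdot z-W_x(z)$. The best action at $v_x$ is almost surely unique, so dominated convergence gives $\frac{\partial W_x}{\partial z_a}(v_x)=\sigma^*(a|x)$. The first-order condition then reads $\sigma^\mu(x)=\sigma^*(x)$. Hence $\sigma^*$ generates $\mu$, and $\mu=\mu^*$. $\square$

The argument outlined in Rosaia (2019) has three ingredients: an optimal transport formula for $-W_x^*$ (Chiong, Galichon and Shum 2016; Galichon and Salanié 2022), strict concavity of $F$, and independence of the problem from the initial state. Here the first is replaced by the one-line inequality (5), and the third is a by-product. The second is not used, and in fact it needs qualification. With two states and the actions "stay" and "switch", $F$ is affine on the segment of outcomes that never switch.

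For the entropy regularizer, which corresponds to logit shocks, Neu, Jonsson and Gómez (2017) and Ying and Zhu (2020) analyze (3) through convexity of the conditional entropy and strong Lagrangian duality. They assume that every policy has a unique stationary distribution, which excludes the two-state example. The proof above needs neither this assumption nor a duality theorem.

The statement of Lemma 7 is not new. It says that the average-payoff Bellman equation has a solution, and deducing optimality from such a solution is the standard verification argument. The lemma follows from Theorem 2 of Gaubert and Gunawardena (2004), which extends a result of Bather (1973). Their proof bounds the orbits of the operator in Hilbert's projective metric and builds an eigenvector from limits of iterates. The other usual route solves a family of discounted problems by contraction, bounds their relative values uniformly, and passes to a limit (for regularized problems, see Roger et al. 2026).

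The proof of Lemma 7 replaces these constructions with one minimization, and it borrows two ideas. Minimizing the largest coordinate is the Collatz–Wielandt device from Perron–Frobenius theory (Wielandt 1950). Leveling local values by a potential goes back to Gurvich, Karzanov and Khachiyan (1988), and shifting the potential on the top states is the "pumping" of Boros et al. (2010). The simplification comes from two observations: (4) gives compactness at once, and under full support a single pumping step gives the contradiction.

### 2.2 Optimality conditions

The dual form of the theorem follows with little extra work. Attach multipliers $\psi$ to (1) and $w$ to the constraint that $\mu$ has mass one. The Lagrangian of (3), defined for $\mu\ge0$, is

$$w+\sum_x\mu(x)\Big[\sigma^\mu(x)\cdot u_x^\psi-W_x^*(\sigma^\mu(x))-w\Big].$$

For probability vectors $s$ we have $s\cdot z-W_x^*(s)\le W_x(z)$. By the first inequality in (5), equality holds at the choice probabilities of a rule that maximizes $z_a+\epsilon_a$. The dual problem is therefore

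$$\min_{w,\psi}\ w\quad\text{subject to}\quad W_x(u_x^\psi)\le w\ \text{ for all }x. \tag{7}$$

**Corollary 9** (Rosaia 2019, Theorem 13)**.** *Let $\mu\in\mathcal M$. Then $\mu$ solves (3) and $(w,\psi)$ solves (7) if and only if, for all $x$ and $a\in A(x)$,*

$$\psi(x)+w=\mathrm E_{q(\cdot|x)}\Big[\max_{b\in A(x)}\big(u_{b,x}+p_b(x)\psi+\epsilon_b\big)\Big], \tag{8}$$

$$\sigma^\mu(a|x)=q\Big(a\in\arg\max_{b\in A(x)}\big(u_{b,x}+p_b(x)\psi+\epsilon_b\big)\,\Big|\,x\Big). \tag{9}$$

*Equation (8) alone forces $w=w(u)$.*

*Proof.* Equation (8) says that $W_x(u^\psi_x)=w$ for all $x$, and the proof of Theorem 8 applies to any such pair. So under (8) we have $w=w(u)$, and (9) is equivalent to $\mu=\mu(u)$.

It remains to show that (7) and (8) have the same solutions. With $\mu^*=\mu(u)$, every feasible pair in (7) satisfies

$$w(u)=F(\mu^*)\le\sum_x\mu^*(x)\,W_x(u_x^\psi)\le w,$$

by (4) and the definition of $W_x^*$. Hence the solutions of (8), which exist by Lemma 7, solve (7), and the value of (7) is $w(u)$. Conversely, at a solution of (7) the display holds with equality. Since $\mu^*$ is strictly positive, every constraint binds, which is (8). $\square$

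### 2.3 Ties

This section removes Assumption 2(ii). Full support alone does not give uniqueness. Take one state, two actions and $u=0$, and let $q$ be an equal mixture of a standard Gaussian and a point mass at the origin. Every way of breaking the tie is optimal, so every frequency of the first action in $[1/4,3/4]$ is rationalized. Such ties are the only obstacle.

**Theorem 10.** *Drop Assumption 2(ii), and take $v$ from Lemma 7. The outcomes rationalized by $u$ are exactly the solutions of (3). There is just one if and only if, at every state, the maximizer of $v_{a,x}+\epsilon_a$ is almost surely unique.*

*Proof.* In Section 2.1, Assumption 2(ii) was used only in the last paragraph of the proof of Theorem 8. So it is still true that every myopic policy is optimal and has strictly positive choice probabilities, and that every rationalized outcome solves (3).

At state $x$, let $S$ be the random set of maximizers of $v_{a,x}+\epsilon_a$. Put

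$$C_x=\sum_{\emptyset\ne B\subseteq A(x)}q(S=B|x)\,\Delta(B),$$

where $\Delta(B)$ is the set of probability vectors supported in $B$. The set $C_x$ is compact and convex, and each of its points is the vector of choice probabilities of a myopic rule.

Let $\mu$ solve (3) and let $\mu(x)>0$. As before, $v_x$ maximizes $\sigma^\mu(x)\cdot z-W_x(z)$. By dominated convergence, for every $h\in\mathbb R^{A(x)}$,

$$\sigma^\mu(x)\cdot h\le\lim_{t\downarrow0}\frac{W_x(v_x+th)-W_x(v_x)}{t}=\mathrm E_{q(\cdot|x)}\Big[\max_{a\in S}h_a\Big]=\max_{c\in C_x}c\cdot h.$$

No hyperplane strictly separates $\sigma^\mu(x)$ from $C_x$, so $\sigma^\mu(x)\in C_x$. Thus $\mu$ is generated by the choice probabilities of a myopic policy. By Lemma 5 it is the long-run outcome of that policy, and so it is rationalized.

If ties have probability zero at every state, each $C_x$ is a single point and the outcome is unique. Otherwise some $C_x$ contains two points. Two corresponding myopic policies have strictly positive outcomes with different choice probabilities at $x$, so their outcomes differ. $\square$
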